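\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\overline{\kappa}}
\DeclareMathOperator{\supp}{supp}

\title{Sharp uniqueness thresholds for Cournot-Nash equilibria in the non-potential case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
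\maketitle

\begin{abstract}
We determine how much attraction congestion can compensate before a game with a continuum of players loses uniqueness, without assuming that the interaction is symmetric. Consider a logarithmic congestion of intensity $\theta$, a continuous pairwise kernel $\phi$ and a transport cost increasing with the distance, on a bounded domain of dimension at least two. The equilibrium distribution of actions is unique for every distribution of types and every external potential if and only if $\kappa(\phi)\le 4\theta$, where $\kappa(\phi)$ is a supremum of harmonic means. The monotonicity condition of Lasry and Lions is the same inequality with arithmetic means. The two constants agree in the potential case, but in general their ratio is unbounded. Leaving aside the critical value, we also find the threshold for general congestion costs (uniformly in the reference measure) and, under logarithmic congestion, for non-linear $\C^1$ interactions. For viscous mean-field games with quadratic Hamiltonian and smooth pairwise running cost on a torus of dimension at least two, the exact threshold, uniformly over time-dependent potentials, is given instead by the arithmetic constant.
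\end{abstract}

\section{Introduction}

In the games with a continuum of players which go back to Aumann~\cite{Aumann}, Schmeidler~\cite{Schmeidler} and Mas-Colell~\cite{MasColell}, types $x\in X$ are distributed according to a probability measure $\mu$, and each agent picks the action $y\in Y$ which is cheapest for her, given the distribution $\nu$ of all the actions. Blanchet and Carlier~\cite{BCot,BC} studied these Cournot-Nash equilibria for costs such as
\begin{equation}\label{cost}
c(x,y)+U(y)+f(\nu(y))+\int_Y\phi(y,z)\dd\nu(z)\;.
\end{equation}
Here $c$ is a transport cost, $U$ is an external potential and $\nu(y)$ is the density of $\nu$ with respect to a reference measure $m$. The increasing function $f$ penalises crowded actions, while the kernel $\phi$ may reward agents for acting alike. Congestion favours uniqueness and attraction works against it. Our aim is to find exactly where the balance lies.
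\smallskip

When $\phi$ is symmetric the game has a potential, and uniqueness can be studied through convexity~\cite{BCot}. For the non-potential case, \cite{BC} gives two sufficient conditions: a contraction property of the best reply, and the monotonicity condition of Lasry and Lions~\cite{LL}, which holds for instance if $f$ is linear and $\phi$ is small in $L^2$. Other sufficient conditions have been found since, by Graber and M\'esz\'aros~\cite{GM} for deterministic mean-field games, and by Dupont, Petit and S\'eguret~\cite{DPS} and Bhattacharya and Makiranta~\cite{BM} for finitely many actions. For mean-field games with noise, uniqueness is known for short horizons, see Bardi and Fischer~\cite{BF} who also give examples of multiplicity, and for mildly non-monotone couplings, see Cirant and Porretta~\cite{CP}. In these two results the admissible defect of monotonicity depends on the other data. We are not aware of a sharp condition for a general non-symmetric kernel.
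\smallskip

Our condition is the following. Suppose that the agents move from $y$ to $y'$ according to a probability measure $\pi$ on $Y\times Y$. This collective move changes the interaction cost, and thereby increases the advantage of $y'$ over $y$ by
\begin{equation}\label{gain}
\Gamma_\pi(y,y'):=\int_{Y\times Y}\{\phi(y,z')+\phi(y',z)-\phi(y,z)-\phi(y',z')\}\dd\pi(z,z')\;.
\end{equation}
Let us take the largest harmonic mean and the largest arithmetic mean of this gain:
\begin{equation}\label{kappas}
\kappa(\phi):=\sup_{\pi\,:\,\Gamma_\pi>0\ \pi\text{-a.e.}}\left(\int\frac{\dd\pi}{\Gamma_\pi}\right)^{-1},\qquad
\bk(\phi):=\sup_\pi\int\Gamma_\pi\dd\pi\;,
\end{equation}
with $\sup\emptyset=0$. Let $f=\theta\log$, let $\phi$ be continuous, and let $c$ be the quadratic cost (or any continuous increasing function of the distance) on a bounded domain of $\R^d$, $d\ge2$. Our main result is that \emph{the equilibrium distribution is unique for all $\mu$ and $U$ if and only if $\kappa(\phi)\le4\theta$}. Under this inequality it is also unique for every other continuous transport cost. Monotonicity amounts to $\bk(\phi)\le4\theta$, and $\bk(\phi)$ is the value of $\kappa$ at the symmetric part of $\phi$. Monotonicity is therefore the right condition in the potential case. An antisymmetric part never increases the congestion which is needed to guarantee uniqueness, and it can divide it by an arbitrarily large factor.
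\smallskip

The same threshold holds for every unbounded increasing $\C^1$ congestion cost with $f'>0$ and $f(+\infty)=+\infty$, with an explicit constant $\theta(f)$, if the reference measure is counted among the data. It has a counterpart for non-linear $\C^1$ interactions under logarithmic congestion. The benefit of asymmetry disappears, however, when the agents move in continuous time. On $\T^d$, $d\ge2$, the mean-field game with quadratic Hamiltonian, viscosity $\eps$, horizon $T$ and smooth running interaction $\phi$ has a unique solution for every time-dependent potential if and only if $T\,\bk(\phi)\le8\eps$.

All these thresholds are uniform in the data: beyond them some data give several equilibria, while others may still give one. The uniqueness statements hold in every dimension, but in dimension one we prove sharpness only for the one-shot game and a class of kernels. We leave the critical value undecided for some congestion costs and for non-linear interactions.
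\smallskip

The plan is as follows. Section~\ref{sec:dom} characterises, by stochastic dominance, the externalities which give uniqueness for every transport cost and every distribution of types. In Section~\ref{sec:uniq}, we study $\kappa$ and prove uniqueness below the threshold. Multiplicity above the threshold is proved in Section~\ref{sec:mult}. Section~\ref{sec:nonlin} deals with non-linear interactions and Section~\ref{sec:mfg} with mean-field games.
\smallskip

{\bf Notations:} The spaces $X$ and $Y$ are compact and metric. The set $\PP(Y)$ of Borel probability measures carries the weak-$*$ topology and $\C(Y)$ the uniform norm. We write $\Pi(\alpha,\beta)$ for the set of non-negative measures with marginals $\alpha$ and $\beta$, and $g_\#\alpha$ for the image of $\alpha$ by $g$. For a signed measure $\sigma=\sigma_+-\sigma_-$, we set $\langle g,\sigma\rangle:=\int g\dd\sigma$ and $\phi\sigma(y):=\int\phi(y,z)\dd\sigma(z)$. Increasing always means strictly increasing.

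\section{General externalities: uniqueness and stochastic dominance}\label{sec:dom}

In this section the cost is $c(x,y)+\V[\nu](y)$, where $c\in\C(X\times Y)$ and $\V$ is an arbitrary map from a subset $\D$ of $\PP(Y)$ to $\C(Y)$.

\begin{defi}[Cournot-Nash equilibrium]\label{def:eq}
A \emph{Cournot-Nash equilibrium} is a plan $\gamma\in\Pi(\mu,\nu)$, with $\nu\in\D$, such that $y$ minimises $c(x,\cdot)+\V[\nu]$ on $Y$ for $\gamma$-a.e. $(x,y)$. We then call $\nu$ an \emph{equilibrium distribution}.
\end{defi}

Uniqueness will always refer to $\nu$. For smooth twisted costs and absolutely continuous $\mu$, this determines $\gamma$, see~\cite[Section~3]{BC}.

We shall use an elementary case of Strassen's theorem~\cite{Strassen}. Let $g\in\C(Y)$, and let $\alpha$, $\beta$ be non-negative measures of the same finite mass with $\beta(g>t)\le\alpha(g>t)$ for all $t\in\R$. Then
\begin{equation}\label{coupling}
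\mbox{there is $\pi\in\Pi(\alpha,\beta)$ such that $g(y')\le g(y)$ for $\pi$-a.e. $(y,y')$.}
\end{equation}
It is enough to couple $g_\#\alpha$ and $g_\#\beta$ by their quantiles and to disintegrate along $g$.

\begin{thm}[Uniqueness for all transport costs]\label{thm:dom}
The following are equivalent:
\begin{itemize}
\item[(i)] for every $X$, every $\mu\in\PP(X)$ and every $c\in\C(X\times Y)$, there is at most one equilibrium distribution,
\item[(ii)] there are no distinct $\nu_0$, $\nu_1$ in $\D$ such that $g:=\V[\nu_1]-\V[\nu_0]$ satisfies
\begin{equation}\label{dom}
\nu_1(g>t)\le\nu_0(g>t)\quad\mbox{for all $t\in\R$.}
\end{equation}
\end{itemize}
More precisely, $\nu_0$ and $\nu_1$ are equilibrium distributions for the same $(X,\mu,c)$, for some choice of the latter, if and only if~\eqref{dom} holds.
\end{thm}

\begin{proof}
Let $\gamma_i\in\Pi(\mu,\nu_i)$, $i=0,1$, be equilibria and set $u_i(x):=\min_Y\{c(x,\cdot)+\V[\nu_i]\}$. An action which is optimal in one equilibrium is available in the other. Hence $g(y)\le u_1(x)-u_0(x)$ holds $\gamma_1$-a.e., and $g(y)\ge u_1(x)-u_0(x)$ holds $\gamma_0$-a.e. This gives
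\[
\nu_1(g>t)\le\mu(u_1-u_0>t)\le\nu_0(g>t)\;.
\]
Conversely, assume~\eqref{dom} and take $\pi\in\Pi(\nu_0,\nu_1)$ as in~\eqref{coupling}. Let
\[
X:=[\min g,\max g],\qquad\mu:=g_\#\nu_0,\qquad c(x,y):=(x-g(y))_+-\V[\nu_0](y)\;.
\]
Facing $\nu_0$, type $x$ pays $(x-g)_+$, which is minimal where $g\ge x$. Facing $\nu_1$, she pays $\max(x,g)$, which is minimal where $g\le x$. The laws under $\pi$ of $(g(y),y)$ and of $(g(y),y')$ are thus equilibria, with second marginals $\nu_0$ and $\nu_1$.
\end{proof}

The first half of this proof is a revealed-preference argument, of the kind used for finitely many actions in~\cite{Milchtaich,BM}. Since
\[
\langle g,\nu_1-\nu_0\rangle=\int_\R\{\nu_1(g>t)-\nu_0(g>t)\}\dd t\;,
\]
strict monotonicity of $\V$ asks for this integral to be positive, whereas (ii) only asks for the integrand to be positive somewhere. What follows exploits the information which is lost by integrating in $t$.

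\section{Pairwise interactions: uniqueness below the threshold}\label{sec:uniq}

We now consider the externality of~\eqref{cost},
\begin{equation}\label{model}
\V[\nu](y):=U(y)+f(\nu(y))+\phi\nu(y)\;,
\end{equation}
and we assume that
\begin{itemize}
\item $U\in\C(Y)$, $\phi\in\C(Y\times Y)$, and the reference measure $m\in\PP(Y)$ has full support,
\item $f\in\C^1((0,+\infty))$, $f'>0$ and $f(+\infty)=+\infty$. We set $f(0):=f(0^+)\in[-\infty,+\infty)$,
\item $\D$ consists of the probability measures with a continuous density with respect to $m$. This density is required to be positive if $f(0)=-\infty$.
\end{itemize}
Let $G:\R\to[0,+\infty)$ be the inverse of $f$, extended by $0$ below $f(0)$. The continuity of the density is no restriction: if the equilibrium conditions are only imposed $m$-a.e., as in~\cite[Definition~3.1]{BC}, with a continuous value function $u$, they force the density to coincide a.e. with $G(p-U-\phi\nu)$, where $p(y):=\max_x\{u(x)-c(x,y)\}$.

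\subsection{The strength of the congestion and of the interaction}

We define $\theta(f)\ge0$ by requiring $1/\theta(f)$ to be the value at $1$ of the concave envelope of $1/f'$:
\begin{equation}\label{theta}
\frac1{\theta(f)}:=\sup\left\{\frac{\tau}{f'(s)}+\frac{1-\tau}{f'(t)}\;:\;s,t>0,\ 0<\tau<1,\ \tau s+(1-\tau)t=1\right\}.
\end{equation}
If $\theta(f)>0$, there is an affine function $A\ge1/f'$ on $(0,+\infty)$ with $A(1)=1/\theta(f)$. For $f=\theta\log$ we find $\theta(f)=\theta$. For $f(t)=t^\alpha$ we find $\theta(f)=\alpha$ if $0<\alpha\le1$, and $\theta(f)=0$ if $\alpha>1$.

For two pairs $a=(y,y')$ and $b=(z,z')$, let $J(a,b)$ be the integrand in~\eqref{gain}, that is
\[
J(a,b):=-\langle\phi(\delta_{z'}-\delta_z),\delta_{y'}-\delta_y\rangle\;.
\]
It changes sign when one of the pairs is reversed. For a finite non-negative measure $\pi$ on $Y\times Y$, let $\sigma_\pi$ be its second marginal minus its first. Then $\Gamma_\pi(y,y')=\phi\sigma_\pi(y)-\phi\sigma_\pi(y')$, and
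\begin{equation}\label{kbar}
\bk(\phi)=\max_{\nu,\nu'\in\PP(Y)}-\langle\phi(\nu'-\nu),\nu'-\nu\rangle\;.
\end{equation}
The integral $\int\dd\pi/\Gamma_\pi$ does not change when $\pi$ is multiplied by a positive constant. In the definition of $\kappa$, we may thus use non-zero measures of any finite mass.

The constant $\kappa$ has a spectral meaning. To see it we use the following remark:
\begin{equation}\label{multiaffine}
\begin{array}{c}
\mbox{a non-zero polynomial which is affine in each variable}\\
\mbox{takes negative values in every neighbourhood of each of its zeros.}
\end{array}
\end{equation}
Indeed such a polynomial is harmonic, so that the strong minimum principle applies.

\begin{lem}[Spectral form of $\kappa$]\label{lem:spec}
Consider the matrices $M=(J(a_i,a_j)\rho_j)_{1\le i,j\le n}$, where $n\ge1$, $a_j\in Y\times Y$, $\rho_j>0$ and $\sum_j\rho_j\le1$.
\begin{itemize}
\item[(i)] Every real eigenvalue of such a matrix is at most $\kappa(\phi)$.
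\item[(ii)] If $0<\lambda<\kappa(\phi)$, one of these matrices satisfies $\sum_j\rho_j<1$ and $\det(\lambda\,\id-M)<0$. In particular it has a real eigenvalue larger than $\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Mv=\lambda v$ with $\lambda>0$ and $v\in\R^n\setminus\{0\}$. Reversing the pairs for which $v_j<0$, we may assume $v\ge0$. The measure $\pi:=\sum_j\rho_jv_j\delta_{a_j}$ satisfies $\Gamma_\pi(a_i)=\lambda v_i$. Hence $\int\dd\pi/\Gamma_\pi\le1/\lambda$, which proves (i).

For (ii), take $\pi$ with $\Gamma_\pi>0$ $\pi$-a.e. and $\int\dd\pi/\Gamma_\pi<1/\lambda$. We first reduce to a finitely supported measure. As $\eta\to0^+$,
\[
\pi(\Gamma_\pi<\eta)\le\eta\int_{\{\Gamma_\pi<\eta\}}\frac{\dd\pi}{\Gamma_\pi}=o(\eta)\;.
\]
The restriction $\pi'$ of $\pi$ to the closed set $\{\Gamma_\pi\ge\eta\}$ therefore satisfies $\Gamma_{\pi'}\ge(1-o(1))\Gamma_\pi$ on this set. For $\eta$ small, $\Gamma_{\pi'}$ is bounded away from $0$ on $\supp\pi'$ and $\int\dd\pi'/\Gamma_{\pi'}<1/\lambda$. Both properties persist for finitely supported measures on $\supp\pi'$ which are weakly-$*$ close to $\pi'$, because the corresponding gains are uniformly close to $\Gamma_{\pi'}$.

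We may thus assume $\pi=\sum_{j=1}^n\pi_j\delta_{a_j}$ with $\pi_j>0$. Set $v_j:=\Gamma_\pi(a_j)$ and $\rho_j:=\lambda\pi_j/v_j$. Then $\sum_j\rho_j<1$ and $Mv=\lambda v$. The polynomial $\rho\mapsto\det(\lambda\,\id-M)$ is affine in each variable, equals $\lambda^n$ at the origin, and vanishes at our $\rho$. We conclude by~\eqref{multiaffine}.
\end{proof}

\begin{prop}[Comparison with the potential case]\label{prop:comp}
Let $\phi^s$ be the symmetric part of $\phi$, and let $D(y,y'):=\phi(y,y')+\phi(y',y)-\phi(y,y)-\phi(y',y')$. Then
\[
\max D\le\kappa(\phi)\le\bk(\phi)=\kappa(\phi^s)\;.
\]
If $D\ge0$, all these quantities are equal.
\end{prop}

\begin{proof}
The first inequality comes from Dirac masses $\pi$, and the second from the inequality between harmonic and arithmetic means. By~\eqref{kbar}, $\bk(\phi)=\bk(\phi^s)$. Suppose that $\phi$ is symmetric and that $\pi=\sum_j\rho_j\delta_{a_j}$ is a probability measure. Then $M$ is similar to the symmetric matrix $(\sqrt{\rho_i}J(a_i,a_j)\sqrt{\rho_j})$, whose Rayleigh quotient at $(\sqrt{\rho_j})_j$ is $\int\Gamma_\pi\dd\pi$. By Lemma~\ref{lem:spec} and density, $\bk(\phi)\le\kappa(\phi)$. Finally, if $D\ge0$, then
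\[
J(a,b)+J(b,a)=D(y,z')+D(y',z)-D(y,z)-D(y',z')\le2\max D\;,
\]
so that $\bk(\phi)\le\max D$.
\end{proof}

\subsection{Uniqueness}

\begin{thm}[Uniqueness below the threshold]\label{thm:uniq}
Let $\V$ be given by~\eqref{model}. If $\kappa(\phi)<4\theta(f)$ then, whatever $X$, $\mu$, $c$, $U$ and $m$ are, there is at most one equilibrium distribution. The same holds if $\kappa(\phi)=4\theta(f)>0$ and $f$ is affine on no interval.
\end{thm}

\begin{proof}
Let $\nu_0\neq\nu_1$ be equilibrium distributions. Set $\sigma:=\nu_1-\nu_0$ and $h:=f(\nu_1)-f(\nu_0)$. Then $h$ has the sign of the density of $\sigma$, and $g=h+\phi\sigma$. Removing the common part of $\nu_0$ and $\nu_1$ from~\eqref{dom}, we get $\sigma_+(g>t)\le\sigma_-(g>t)$ for all $t$. By~\eqref{coupling}, there is $\pi\in\Pi(\sigma_-,\sigma_+)$ with $g(y')\le g(y)$ $\pi$-a.e. Since $\sigma_\pi=\sigma$, this reads
\begin{equation}\label{key}
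\Gamma_\pi(y,y')\ge h(y')-h(y)=|h(y')|+|h(y)|>0\quad\mbox{$\pi$-a.e.}
\end{equation}
From $4/(r+r')\le1/r+1/r'$ we deduce
\[
4\int\frac{\dd\pi}{\Gamma_\pi}\le\int\left(\frac1{|h(y)|}+\frac1{|h(y')|}\right)\dd\pi=\int_{\{\nu_0\neq\nu_1\}}\frac{\nu_1-\nu_0}{f(\nu_1)-f(\nu_0)}\dd m\;.
\]
Let $\nu_s:=(1-s)\nu_0+s\nu_1$, and let $A$ be the affine function introduced after~\eqref{theta}. By Jensen's inequality, on $\{\nu_0\neq\nu_1\}$,
\[
\frac{\nu_1-\nu_0}{f(\nu_1)-f(\nu_0)}=\left(\int_0^1f'(\nu_s)\dd s\right)^{-1}\le\int_0^1\frac{\dd s}{f'(\nu_s)}\le A(\nu_{1/2})\;.
\]
Now $A\ge0$ on $[0,+\infty)$ and $\int_YA(\nu_{1/2})\dd m=A(1)=1/\theta(f)$. We obtain $\kappa(\phi)\ge4\theta(f)$. If $f$ is affine on no interval, Jensen's inequality is strict and $\kappa(\phi)>4\theta(f)$.
\end{proof}

Let us compare this with monotonicity when $f=\theta\log$. For two distinct equivalent probability measures, Pinsker's inequality can be written
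\begin{equation}\label{pinsker}
\int\log\frac{\dd P}{\dd P'}\dd(P-P')>4\,d_{\rm TV}(P,P')^2,\qquad d_{\rm TV}(P,P'):=\sup_B|P(B)-P'(B)|\;.
\end{equation}
(This follows from the Cauchy-Schwarz inequality, since the logarithmic mean of two distinct numbers is strictly smaller than their arithmetic mean.) By~\eqref{kbar} and homogeneity,
\begin{equation}\label{kbarTV}
-\langle\phi(\nu'-\nu),\nu'-\nu\rangle\le\bk(\phi)\,d_{\rm TV}(\nu,\nu')^2\;.
\end{equation}
Hence $\V$ is monotone if $\bk(\phi)\le4\theta$. Conversely, let $\nu,\nu'\in\D$, $\sigma:=\nu'-\nu$ and $\bar\nu:=(\nu+\nu')/2$. Testing monotonicity on $\bar\nu\pm s\sigma$ with $s\to0$ gives $-\langle\phi\sigma,\sigma\rangle\le\theta\int\sigma^2/\bar\nu\dd m\le4\theta$. Thus \emph{$\V$ is monotone if and only if $\bk(\phi)\le4\theta$}.

The gap between the two conditions can be arbitrarily large. On $Y=[0,1]^d$, take
\[
\phi(y,z):=L\,y_1z_1^2+\psi(y,z)\;,
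\]
where $L>0$ and $\psi$ is any continuous kernel. Using measures whose first coordinates have laws $\delta_{1/2}$ and $\frac58\delta_0+\frac38\delta_1$, we get
\[
\bk(\phi)\ge L/64-4\|\psi\|_\infty\;.
\]
On the other hand, let $\pi$ be a probability measure with $\Gamma_\pi\ge0$ on its support, and let $s:=\int z_1^2\dd\sigma_\pi$. We have $\Gamma_\pi(y,y')\le Ls(y_1-y_1')+4\|\psi\|_\infty$. Some pair in $\supp\pi$ satisfies $s(y_1'^2-y_1^2)\ge s^2$, hence $s(y_1'-y_1)\ge s^2/2$. It follows that $Ls^2\le8\|\psi\|_\infty$, and
\[
\kappa(\phi)\le\sqrt{8L\|\psi\|_\infty}+4\|\psi\|_\infty\;.
\]
For large $L$, monotonicity requires a congestion of order $L$, whereas a congestion of order $\sqrt L$ gives uniqueness. For $\psi=0$ we get $\kappa(\phi)=0$; uniqueness for interactions through a single aggregate of this kind is in the spirit of~\cite{GM}.

\section{Distance costs: multiplicity above the threshold}\label{sec:mult}

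The cost built in the proof of Theorem~\ref{thm:dom} is tailored to $\V$. We now show that the threshold is sharp for each of the usual costs. We assume:\\
{\bf (H)}: $X=Y=\overline\Omega$, where $\Omega$ is a bounded connected open subset of $\R^d$ with $d\ge2$, and $c(x,y)=\ell(|x-y|)$ with $\ell$ continuous and increasing.

Lemma~\ref{lem:spec} suggests a game in which a fraction $\rho_j$ of the agents chooses between the two points of the pair $a_j$. A distance cost does not allow such preferences for arbitrary pairs. We shall instead join the two points by a chain of types, each of which hesitates between two neighbouring actions. Such a chain needs almost no mass, and it transmits small variations of mass at no cost. Thin conducting channels play a similar role in homogenisation~\cite{CES}. The conclusion will follow from an index count, as in general equilibrium theory~\cite{Dierker}.

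\subsection{The game with frozen interaction}

As in~\cite[Section~6.2]{BC}, we freeze the interaction and keep the congestion. Here $m\in\PP(Y)$ need not have full support. Given $w\in\C(Y)$, we say that $\nu\in\PP(Y)$ is a \emph{response} to $w$ if there are $p\in\C(\supp m)$ and $\gamma\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{resp}
\nu=G(p-w)\,m\quad\mbox{and}\quad\mbox{$y$ minimises $c(x,\cdot)+p$ on $\supp m$ for $\gamma$-a.e. $(x,y)$.}
\end{equation}
The next lemma does not use {\bf (H)}.

\begin{lem}[Stability of the response]\label{lem:resp}
There is a unique response $\RR_{\mu,m}(w)$, and it depends continuously on $(\mu,m,w)\in\PP(X)\times\PP(Y)\times\C(Y)$.
\end{lem}

\begin{proof}
If $(\nu,p,\gamma)$ and $(\nu',p',\gamma')$ satisfy~\eqref{resp}, then $\int(c+p)\dd(\gamma-\gamma')\le0$ and $\int(c+p')\dd(\gamma'-\gamma)\le0$. Adding, we get
\[
\int(p-p')\{G(p-w)-G(p'-w)\}\dd m\le0\;.
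\]
Since $G$ is non-decreasing, $\nu=\nu'$.

Given a response, set $u(x):=\min_{\supp m}\{c(x,\cdot)+p\}$ and $\tilde p(y):=\max_X\{u-c(\cdot,y)\}$ for $y\in Y$. We have $\tilde p\le p$ on $\supp m$, with equality $\nu$-a.e. Hence
\begin{equation}\label{resp2}
\nu=G(\tilde p-w)\,m,\qquad c+\tilde p-u\ge0\mbox{ on $X\times Y$},\qquad\int(c+\tilde p-u)\dd\gamma=0\;.
\end{equation}
Conversely, \eqref{resp2} implies~\eqref{resp}. The functions $u$ and $\tilde p$ inherit the modulus of continuity of $c$. They are bounded in terms of $\|c\|_\infty$, $\|w\|_\infty$ and $f(1)$: since $\nu$ has mass one, $\tilde p-w-f(1)$ takes a non-negative and a non-positive value. By Ascoli's theorem we can therefore pass to the limit in~\eqref{resp2}, along a subsequence, when the data converge. Together with uniqueness this proves continuity, and it reduces existence to the case where $m=\sum_zm_z\delta_z$ is finitely supported.

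In that case, let $F$ be a primitive of $f$ and minimise the convex lower semi-continuous functional $\int(c+w)\dd\gamma+\sum_zm_zF(\nu_z/m_z)$ among the plans on $X\times\supp m$ with first marginal $\mu$, where $\nu_z:=\gamma(X\times\{z\})$. If $f(0)=-\infty$, all the $\nu_z$ are positive at a minimiser. The optimality condition is~\eqref{resp} with $p(z)=f(\nu_z/m_z)+w(z)$.
\end{proof}

In view of Section~\ref{sec:nonlin}, we allow a non-linear interaction:
\begin{equation}\label{model2}
\V[\nu](y):=U(y)+f(\nu(y))+\I[\nu](y)\;.
\end{equation}
We say that $\I:\PP(Y)\to\C(Y)$ is \emph{of class $\C^1$} if there is a continuous function $(\nu,y,z)\mapsto\phi_\nu(y,z)$ such that
\[
\I[\nu']-\I[\nu]=\int_0^1\phi_{(1-s)\nu+s\nu'}(\nu'-\nu)\dd s\quad\mbox{for all $\nu,\nu'\in\PP(Y)$.}
\]
Such a map is continuous, and Lipschitz for the total variation. Pairwise and many-body interactions with continuous kernels are of class $\C^1$.

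If $m$ has full support, the equilibrium distributions are exactly the solutions of
\begin{equation}\label{fixed}
\nu=\RR_{\mu,m}(U+\I[\nu])\;.
\end{equation}
Indeed, an equilibrium satisfies~\eqref{resp} with $p=\V[\nu]$. Conversely, \eqref{fixed} gives $p\le\V[\nu]$ with equality $\nu$-a.e. In particular, equilibria exist by Schauder's theorem.

\subsection{A criterion for multiplicity}

We call \emph{configuration} a finite family of points $z_i\in Y$, not necessarily distinct, with weights $m_i>0$ and densities $t_i>0$ such that $\sum_im_i=\sum_im_it_i=1$, together with a partition of the indices into groups of at least two elements. We set
\[
\bar\nu:=\sum_im_it_i\delta_{z_i},\qquad k_i:=\frac{m_i}{f'(t_i)},\qquad K\xi:=\sum_ik_i\,(\xi(z_i)-\bar\xi_i)\,\delta_{z_i}\quad\mbox{for $\xi\in\C(Y)$,}
\]
where $\bar\xi_i$ is the average of the values $\xi(z_l)$ over the group of $i$, with weights $k_l$. The operator $\phi_{\bar\nu}K$ on $\C(Y)$ has finite rank. The \emph{determinant} of the configuration is $\det(\id+\phi_{\bar\nu}K)$. It can be computed with the matrix $(\phi_{\bar\nu}(z_i,z_l))$ and the matrix of coefficients of $K$, so it is continuous in the points and the weights.

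Suppose in particular that the $j$-th group is located at the two points of a pair $a_j=(y_j,y_j')$, where the $k_i$ add up to $A_j$ and $B_j$ respectively. Then
\[
K\xi=\sum_j\frac{A_jB_j}{A_j+B_j}\,\langle\xi,\delta_{y_j'}-\delta_{y_j}\rangle\,(\delta_{y_j'}-\delta_{y_j})\;.
\]
Writing $J_\nu$ for the function $J$ associated with the kernel $\phi_\nu$, we get
\begin{equation}\label{detpairs}
\det(\id+\phi_{\bar\nu}K)=\det\left(\delta_{ij}-J_{\bar\nu}(a_i,a_j)\frac{A_jB_j}{A_j+B_j}\right).
\end{equation}
Degenerate pairs, for which $y_j=y_j'$, may be omitted from this matrix.

\begin{prop}[A negative determinant gives multiplicity]\label{prop:mult}
Assume {\bf (H)} and let $\V$ be given by~\eqref{model2} with $\I$ of class $\C^1$. If some configuration has a negative determinant, there are a smooth $U$ and probability measures $\mu$ and $m$ with smooth positive densities on $\overline\Omega$ for which there are at least two equilibrium distributions. If $f=\theta\log$, one can take for $m$ the normalised Lebesgue measure.
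\end{prop}

\begin{proof}
\emph{Step 1: joining the points of each group.} After a small perturbation, the $z_i$ are distinct points of $\Omega$ with dyadic coordinates. There are pairwise disjoint connected open sets $O_j\subset\Omega$ such that $O_j$ contains the $j$-th group. Indeed, since $d\ge2$, any ordered finite family of distinct points of $\Omega$ can be sent onto any other one of the same size by a diffeomorphism of $\Omega$. We send the groups into disjoint balls and take the preimages of these balls. This is the only use of $d\ge2$.

For a small enough $\delta=2^{-N}$, the $j$-th group is contained in a finite tree $\mathcal T_j$ of the nearest-neighbour lattice $\delta\mathbb Z^d$, all of whose edges lie in $O_j$. We add the other vertices of $\mathcal T_j$ to the group, each with weight $\eta$ and density $1$, and we multiply the old weights by the common factor which restores the total mass. As $\eta\to0$, the determinant tends to that of the old configuration. We fix $\eta>0$ for which it is negative, and keep the same notation for the new configuration.
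\smallskip

\emph{Step 2: a game with atomic data.} Let $\bar m:=\sum_im_i\delta_{z_i}$. The types are the midpoints of the edges of the trees. Let $\bar\gamma$ be the plan in which each vertex $z_i$ receives its mass $m_it_i$ in equal parts from the midpoints of the adjacent edges of its tree, and let $\bar\mu$ be the first marginal of $\bar\gamma$. Choose a smooth $U$ such that $\bar w:=U+\I[\bar\nu]$ satisfies $\bar w(z_i)=-f(t_i)$ for all $i$.

Let us compute the response to $\bar w+\xi$ for small $\xi\in\C(Y)$. Near $f(t_i)$, the function $G$ is $\C^1$, and $G'(f(t_i))=1/f'(t_i)$. By the implicit function theorem there are numbers $p_j$, which are $\C^1$ functions of the values $\xi(z_i)$ and vanish at $\xi=0$, such that the masses
\[
\nu_i:=m_i\,G\big(f(t_i)+p_j-\xi(z_i)\big),\qquad z_i\in\mathcal T_j\;,
\]
add up to $\bar\nu(\mathcal T_j)$ on each tree.

The graph which links each midpoint to the two ends of its edge is again a forest. Removing leaves one at a time, we see that there is a unique signed plan carried by these links with marginals $\bar\mu$ and $\sum_i\nu_i\delta_{z_i}$, and that it is an affine function of the $\nu_i$. It equals $\bar\gamma$ for $\xi=0$, hence it is positive for small $\xi$. A midpoint is at distance $\delta/2$ from the two ends of its edge and at distance more than $\delta$ from the other lattice points. If we set $p:=p_j$ on $\mathcal T_j$ and if $2\max_j|p_j|<\ell(\delta)-\ell(\delta/2)$, both ends are thus optimal for this type. Therefore~\eqref{resp} holds, and $\RR_{\bar\mu,\bar m}(\bar w+\xi)=\sum_i\nu_i\delta_{z_i}$. Differentiating, we find, in total variation,
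\begin{equation}\label{linresp}
\RR_{\bar\mu,\bar m}(\bar w+\xi)=\bar\nu-K\xi+o(\|\xi\|_\infty)\;.
\end{equation}

\emph{Step 3: degree.} For $(\mu,m)\in\PP(X)\times\PP(Y)$, define on $\C(Y)$
\[
\Phi_{\mu,m}(\xi):=\I[\RR_{\mu,m}(\bar w+\xi)]-\I[\bar\nu]\;.
\]
By Lemma~\ref{lem:resp} this is continuous in $(\mu,m,\xi)$, and it takes its values in a fixed compact subset of $\C(Y)$. The Leray-Schauder degree of $\id-\Phi_{\mu,m}$ on a large ball is therefore $1$. By~\eqref{linresp}, $\Phi_{\bar\mu,\bar m}$ fixes $0$, and its Fr\'echet derivative there is $-\phi_{\bar\nu}K$. Recall that a fixed point of a compact map at which $1$ is not an eigenvalue of the derivative is isolated and has index $(-1)^b$, where $b$ is the total algebraic multiplicity of the real eigenvalues larger than $1$, see~\cite{Deimling}. Here this index is the sign of the determinant. The degree of $\id-\Phi_{\bar\mu,\bar m}$ on a small ball $B$ centred at $0$ is thus $-1$.

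For $(\mu,m)$ weakly-$*$ close to $(\bar\mu,\bar m)$, no convex combination of $\Phi_{\mu,m}$ and $\Phi_{\bar\mu,\bar m}$ has a fixed point on $\partial B$. Otherwise compactness and continuity would give a fixed point of $\Phi_{\bar\mu,\bar m}$ on $\partial B$. The degree of $\id-\Phi_{\mu,m}$ on $B$ is then still $-1$, so that $\Phi_{\mu,m}$ has a fixed point inside $B$ and another one outside. We can choose such $\mu$ and $m$ with smooth positive densities. For each fixed point $\xi$, the measure $\nu:=\RR_{\mu,m}(\bar w+\xi)$ solves~\eqref{fixed}. Since $\xi=\I[\nu]-\I[\bar\nu]$, the two measures are distinct.

Finally, if $f=\theta\log$, the game is unchanged when $m$ is replaced by the normalised Lebesgue measure $m_0$ and $U$ by $U-\theta\log(\dd m/\dd m_0)$.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{thm}[Multiplicity above the threshold]\label{thm:mult}
Assume {\bf (H)} and let $\V$ be given by~\eqref{model}. If $\kappa(\phi)>4\theta(f)$, there are a smooth $U$ and probability measures $\mu$ and $m$ with smooth positive densities for which there are at least two equilibrium distributions.
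\end{thm}

\begin{proof}
Choose $s$, $t$ and $\tau$ as in~\eqref{theta} such that the number $\lambda>0$ defined by
\[
\frac4\lambda=\frac{\tau}{f'(s)}+\frac{1-\tau}{f'(t)}
\]
is smaller than $\kappa(\phi)$. Let $a_j$ and $\rho_j$ be given by Lemma~\ref{lem:spec}~(ii). At each of the two ends of $a_j$, we place a point of weight $\tau\rho_j/2$ and density $s$, and a point of weight $(1-\tau)\rho_j/2$ and density $t$. These four points form the $j$-th group. A last group, made of two coincident points of density $1$, carries the remaining weight $1-\sum_j\rho_j$. This is a configuration with $A_j=B_j=2\rho_j/\lambda$. By~\eqref{detpairs}, its determinant is $\det(\id-M/\lambda)<0$, and Proposition~\ref{prop:mult} applies.
\end{proof}

With Theorem~\ref{thm:uniq} and the last assertion of Proposition~\ref{prop:mult}, we obtain:

\begin{coro}[The logarithmic case]\label{coro:log}
Assume {\bf (H)}. Let $m$ be the normalised Lebesgue measure, $f=\theta\log$ with $\theta>0$, and $\phi\in\C(Y\times Y)$. The game~\eqref{cost} has a unique equilibrium distribution for every smooth $U$ and every $\mu$ with a smooth positive density if and only if
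\[
\kappa(\phi)\le4\theta\;.
\]
In that case the same is true for every compact metric type space, every $\mu$, and all continuous $c$ and $U$.
\end{coro}

For two actions, the inequality $\kappa(\phi)\le4\theta$ is the classical condition for binary logit choice with social interactions~\cite{BD}. If $\kappa(\phi)=\max D$, for instance if $D\ge0$, a single pair is enough in the proof of Theorem~\ref{thm:mult}. The two groups can then be placed in disjoint intervals, so that for such kernels Theorem~\ref{thm:mult} and Corollary~\ref{coro:log} also hold for $d=1$.

\section{Non-linear interactions: a spectral threshold}\label{sec:nonlin}

In this section $\V$ is given by~\eqref{model2}, with $f=\theta\log$ and $\I$ of class $\C^1$. Consider all the ways of writing a finitely supported probability measure as
\begin{equation}\label{split}
\nu=\sum_{j=1}^n(\alpha_j\delta_{y_j}+\beta_j\delta_{y_j'}),\qquad\alpha_j,\beta_j>0\;,
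\end{equation}
where the pairs $a_j=(y_j,y_j')$ may be degenerate. Let $\theta_*(\I)\ge0$ be the supremum of the real eigenvalues of the corresponding matrices
\[
\big(J_\nu(a_i,a_j)\,q_j\big)_{1\le i,j\le n},\qquad q_j:=\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}\;.
\]
For a pairwise interaction, $\theta_*(\I)=\kappa(\phi)/4$ by Lemma~\ref{lem:spec}.

We shall use the following result of Gale and Nikaido~\cite[Theorem~3]{GN}. Let $H$ be a differentiable map from a closed rectangle of $\R^n$ to $\R^n$, whose Jacobian matrix has positive principal minors everywhere. Then the componentwise inequalities $s'\ge s$ and $H(s')\le H(s)$ imply $s'=s$.

\begin{thm}[Threshold for non-linear interactions]\label{thm:nonlin}
If $\theta>\theta_*(\I)$, the equilibrium distribution is unique whatever $X$, $\mu$, $c$, $U$ and $m$ are. If $0<\theta<\theta_*(\I)$, {\bf (H)} holds and $m$ is the normalised Lebesgue measure, there are at least two equilibrium distributions for some smooth $U$ and some $\mu$ with a smooth positive density.
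\end{thm}

\begin{proof}
Assume first $\theta<\theta_*(\I)$, and take~\eqref{split} with a real eigenvalue $\lambda>\theta$. The polynomial $\tau\mapsto\det(\delta_{ij}-J_\nu(a_i,a_j)\tau_jq_j/\theta)$ vanishes when all the $\tau_j$ equal $\theta/\lambda$. By~\eqref{multiaffine} it is negative for some $\tau\in(0,1)^n$. We form a configuration with all densities equal to $1$: the $j$-th group consists of $y_j$ and $y_j'$ with weights $\tau_j\alpha_j$ and $\tau_j\beta_j$, and the rest of $\nu$ is carried by degenerate pairs. Then $\bar\nu=\nu$, the determinant is negative by~\eqref{detpairs}, and Proposition~\ref{prop:mult} applies.
\smallskip

Now let $\theta>\theta'>\theta_*(\I)$, and suppose that $\nu_0\neq\nu_1$ are equilibrium distributions. Set $\sigma:=\nu_1-\nu_0$ and $w:=\I[\nu_1]-\I[\nu_0]$. As for~\eqref{key}, there is $\pi\in\Pi(\sigma_-,\sigma_+)$ such that, $\pi$-a.e.,
\[
w(y)-w(y')\ge\theta e,\qquad e:=\log\frac{\alpha}{\alpha-1}+\log\frac{\beta+1}{\beta}\;,
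\]
where $\alpha:=\nu_0(y)/|\sigma(y)|>1$ and $\beta:=\nu_0(y')/\sigma(y')>0$. The measure $\int(\alpha\delta_y+\beta\delta_{y'})\dd\pi$ is the restriction of $\nu_0$ to $\{\nu_0\ne\nu_1\}$. In particular $\alpha+\beta$ is $\pi$-integrable.

Let $\pi'$ be the restriction of $\pi$ to $\{\alpha+\beta\le1/\eta\}$. The discarded mass is $o(\eta)$, while $e\ge1/\alpha\ge\eta$ holds $\pi'$-a.e. Write $\nu_0=r+\int(\alpha\delta_y+\beta\delta_{y'})\dd\pi'$, with $r\ge0$. Then $\nu_0+\sigma_{\pi'}$ is a probability measure, and $w':=\I[\nu_0+\sigma_{\pi'}]-\I[\nu_0]$ is within $o(\eta)$ of $w$. We can thus fix $\eta$ such that $\pi'\neq0$ and
\begin{equation}\label{margin}
w'(y)-w'(y')\ge\theta'e+(\theta-\theta')\eta/2\quad\mbox{$\pi'$-a.e.}
\end{equation}
We approximate $r$ by a finitely supported measure $r'$, and $\pi'$ by a weighted empirical measure $\sum_{j=1}^n\pi_j\delta_{a_j}$ of independent samples, with corresponding values $\alpha_j$, $\beta_j$. After multiplying $r'$ and the $\pi_j$ by a common factor close to $1$,
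\[
\nu^s:=r'+\sum_{j=1}^n\pi_j\big\{(\alpha_j-s_j)\delta_{y_j}+(\beta_j+s_j)\delta_{y_j'}\big\}
\]
is a probability measure for every $s\in[0,1]^n$. By the law of large numbers, its values at $s=\mathbf 0$ and at $s=\mathbf 1:=(1,\dots,1)$ can be made as close as we wish to $\nu_0$ and $\nu_0+\sigma_{\pi'}$. Define
\[
H_j(s):=\theta'\log\frac{\beta_j+s_j}{\alpha_j-s_j}+\I[\nu^s](y_j')-\I[\nu^s](y_j)\;.
\]
By~\eqref{margin} and the continuity of $\I$, we have $H(\mathbf 1)\le H(\mathbf 0)$ for a good enough approximation.

On the other hand,
\[
\frac{\partial H_i}{\partial s_j}=\big(\theta'\delta_{ij}-J_{\nu^s}(a_i,a_j)\,q_j\big)\frac{\pi_j}{q_j}\;,\qquad q_j:=\pi_j\frac{(\alpha_j-s_j)(\beta_j+s_j)}{\alpha_j+\beta_j}\;.
\]
Given a set of indices, we can write $\nu^s$ in the form~\eqref{split} by keeping the corresponding pairs and putting all the remaining mass on degenerate pairs. Hence no principal submatrix of $(J_{\nu^s}(a_i,a_j)q_j)$ has a real eigenvalue in $[\theta',+\infty)$. All the principal minors of the Jacobian matrix are therefore positive, which contradicts the theorem of Gale and Nikaido.
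\end{proof}

\section{Mean-field games: the arithmetic threshold}\label{sec:mfg}

Let $\eps>0$ and $T>0$. Let $\mu$ be a smooth positive probability density on $\T^d$, and let $\phi$ be a smooth kernel on $\T^d\times\T^d$. For a smooth potential $U(t,x)$, consider the system
\begin{equation}\label{mfg}
\left\{\begin{array}{ll}
-\partial_tu-\eps\Delta u+\frac12|\nabla u|^2=U(t,x)+\phi\nu_t(x),\quad&u(T,\cdot)=0,\vspace{.15cm}\\
\partial_t\nu-\eps\Delta\nu-{\rm div}(\nu\nabla u)=0,&\nu_0=\mu\;.
\end{array}\right.
\end{equation}
Let $W^x$ be the law of the diffusion with generator $\eps\Delta$ started at $x$. For a flow $\nu\in\C([0,T];\PP(\T^d))$, let $P^x[\nu]$ be the probability measure on paths $\omega$ whose density with respect to $W^x$ is proportional to
\begin{equation}\label{gibbs}
\exp\left(-\frac1{2\eps}\int_0^T\{U(t,\omega_t)+\phi\nu_t(\omega_t)\}\dd t\right),
\end{equation}
and let $P[\nu]:=\int P^x[\nu]\dd\mu(x)$. The Hopf-Cole transform $v={\rm e}^{-u/2\eps}$, see e.g.~\cite{Gueant}, turns the first equation of~\eqref{mfg} into $\partial_tv+\eps\Delta v=(U+\phi\nu_t)v/2\eps$. By the Feynman-Kac formula, $P[\nu]$ is then the law of the diffusion with drift $2\eps\nabla\log v=-\nabla u$. Classical solutions of~\eqref{mfg} thus correspond to the fixed points of the map $\Psi$ which sends $\nu$ to the flow of marginals of $P[\nu]$.

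We endow flows with the uniform $1$-Wasserstein distance. The map $\Psi$ is continuous. Its range is equicontinuous in time, hence relatively compact, because the normalised densities~\eqref{gibbs} are bounded independently of $\nu$. By Schauder's theorem, every non-empty closed convex set which is invariant under $\Psi$ contains a solution.

Formula~\eqref{gibbs} describes a game with logarithmic congestion in which the actions are paths. Along a path an agent can visit many points, so that what matters to her is an average of the gains. This is why the arithmetic mean replaces the harmonic one. The next lemma makes the idea precise. Its proof is the only place where the time dependence of the potential and the dimension are used.

\begin{lem}[A choice between two distributions]\label{lem:fork}
Let $d\ge2$, let $\nu^+$ and $\nu^-$ be finitely supported probability measures on $\T^d$, and let $\delta>0$. There are a smooth potential $U_0$ and a measurable function $S$ of the path, with values in $\{+1,-1\}$, with the following property. Let $R^x$ be the probability measure proportional to $\exp(-\frac1{2\eps}\int_0^TU_0(t,\omega_t)\dd t)\,W^x$. Then, for every $x$ and every continuous $g:[0,T]\times\T^d\to[-1,1]$ which is $1$-Lipschitz in space,
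\[
|\EE_{R^x}S|\le\delta\qquad\mbox{and}\qquad\EE_{R^x}\left|\int_0^T\big\{g(t,\omega_t)-\langle g(t,\cdot),\nu^S\rangle\big\}\dd t\right|\le\delta\;.
\]
\end{lem}

\begin{proof}
It is enough to obtain, for small $\delta$, the bound $C\delta$ with $C$ depending only on $T$ and $d$.
\smallskip

\emph{Step 1: finitely many paths.} Divide $[0,T]$ into $N$ equal intervals. Draw a uniform sign $S$ and then $N$ independent points of law $\nu^S$. Let $\zeta$ be the step path which stays at the $i$-th point during the $i$-th interval. Computing the variance conditionally on $S$, we get
\begin{equation}\label{lln}
\EE\left|\int_0^T\big\{g(t,\zeta_t)-\langle g(t,\cdot),\nu^S\rangle\big\}\dd t\right|\le\frac T{\sqrt N}\le\delta
\end{equation}
for $N$ large. The couple $(S,\zeta)$ takes finitely many values $(S_k,\zeta^k)$, $1\le k\le n$, with probabilities $p_k>0$.

Since $d\ge2$, the set of $n$-tuples of distinct points is dense in $(\T^d)^n$ and path-connected. There are thus continuous paths $\gamma^1,\dots,\gamma^n$, at distinct positions at each time, such that $\int_0^T{\rm dist}(\gamma^k_t,\zeta^k_t)\dd t\le\delta$. Choose $0<r\le\delta$ so small that the closed tubes $\{(t,y):{\rm dist}(y,\gamma^k_t)\le r\}$ are disjoint. Let $E_k$ be the event that $\omega$ stays in the $k$-th tube during $[3\delta,T]$. We set $S:=S_k$ on $E_k$, and $S:=1$ outside these events. On $E_k$ we have $\int_0^T{\rm dist}(\omega_t,\zeta^k_t)\dd t\le C\delta$. By~\eqref{lln}, it remains to find $U_0$ such that
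\begin{equation}\label{weights}
R^x(E_k)\ge(1-3\delta)\,p_k\quad\mbox{for all $x$ and $k$.}
\end{equation}

\emph{Step 2: the potential.} Let $h_k(y)$ be the probability of $E_k$ for the free diffusion which is at $y$ at time $2\delta$. This function is continuous, by the smoothing of the heat flow on $[2\delta,3\delta]$, and positive, by the support theorem. Fix $y_*\in\T^d$ and a closed ball $B$ centred at $y_*$ on which $|h_k/h_k(y_*)-1|\le\delta$ for every $k$. Let $E$ be the event that $\omega$ stays in $B$ during $[\delta,2\delta]$.

Let $U_1\ge0$ be a smooth function which is positive exactly on the open set of those $(t,y)$ such that either $\delta<t<2\delta$ and $y\notin B$, or $t>3\delta$ and $(t,y)$ is in no tube. Since paths are continuous, $\int_0^TU_1(t,\omega_t)\dd t$ vanishes exactly on $E\cap\bigcup_kE_k$. Let $\chi$ be a smooth function of integral one supported in $(3\delta,T)$, and define $b_k$ by ${\rm e}^{-b_k/2\eps}h_k(y_*)=p_k$. Let $U_2$ be the product of $\chi(t)$ and of a smooth function equal to $b_k$ on the $k$-th tube. We set $U_0:=\Lambda U_1+U_2$.

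As $\Lambda\to+\infty$, the weight defining $R^x$ converges boundedly to $\mathbf 1_E\sum_k{\rm e}^{-b_k/2\eps}\mathbf 1_{E_k}$. These weights depend only on the path after time $\delta$, and the heat kernel at time $\delta$ is bounded above and below by positive constants. Hence $R^x$ converges in total variation, uniformly in $x$. By the Markov property, the limit gives to $E_k$ a probability proportional to
\[
{\rm e}^{-b_k/2\eps}\,\EE_{W^x}[\mathbf 1_E\,h_k(\omega_{2\delta})]\in p_k\,W^x(E)\,[1-\delta,1+\delta]\;.
\]
This probability is at least $(1-2\delta)p_k$, so that~\eqref{weights} holds for $\Lambda$ large.
\end{proof}

\begin{thm}[Sharp threshold for mean-field games]\label{thm:mfg}
Let $d\ge2$, and let $\eps$, $T$, $\mu$ and $\phi$ be fixed as above. The system~\eqref{mfg} has a unique classical solution for every smooth $U(t,x)$ if and only if
\[
T\,\bk(\phi)\le8\eps\;.
\]
The condition is also sufficient for $d=1$.
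\end{thm}

\begin{proof}
Let $\nu\neq\nu'$ be two solutions, $P:=P[\nu]$ and $P':=P[\nu']$. By~\eqref{gibbs}, $\log(\dd P/\dd P')$ is the sum of $-\frac1{2\eps}\int_0^T\phi(\nu_t-\nu'_t)(\omega_t)\dd t$ and of a bounded function of $\omega_0$. The latter has the same mean under $P$ and $P'$. Using~\eqref{pinsker}, \eqref{kbarTV} and $d_{\rm TV}(\nu_t,\nu_t')\le d_{\rm TV}(P,P')$, we obtain
\[
4\,d_{\rm TV}(P,P')^2<-\frac1{2\eps}\int_0^T\langle\phi(\nu_t-\nu_t'),\nu_t-\nu_t'\rangle\dd t\le\frac{T\,\bk(\phi)}{2\eps}\,d_{\rm TV}(P,P')^2\;.
\]
Hence $T\,\bk(\phi)>8\eps$, and the condition is sufficient.
\smallskip

Conversely, assume $T\,\bk(\phi)>8\eps$. By~\eqref{kbar}, there are finitely supported probability measures $\nu^+$ and $\nu^-$ such that, with $\sigma:=\nu^+-\nu^-$,
\[
a:=-\frac T{8\eps}\langle\phi\sigma,\sigma\rangle>1\;.
\]
Let $\bar\nu:=(\nu^++\nu^-)/2$, so that $\nu^S=\bar\nu+S\sigma/2$. We take $U:=U_0-\phi\bar\nu$, with $U_0$ given by Lemma~\ref{lem:fork}, and consider the continuous affine functional
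\[
L(\nu):=-\frac1{4\eps}\int_0^T\langle\phi(\nu_t-\bar\nu),\sigma\rangle\dd t\;.
\]
In what follows the constants in $O(\delta)$ depend only on $\eps$, $T$ and $\phi$.

The density of $P^x[\nu]$ with respect to $R^x$ is proportional to the exponential of the bounded variable $-\frac1{2\eps}\int_0^T\phi(\nu_t-\bar\nu)(\omega_t)\dd t$. By Lemma~\ref{lem:fork}, this variable equals $SL(\nu)$ plus a constant, up to an error $O(\delta)$ in $L^1(R^x)$. Hence the density is bounded independently of $\delta$, and it is within $O(\delta)$ of ${\rm e}^{SL(\nu)}/\cosh L(\nu)$ in $L^1(R^x)$. It follows that
\[
\EE_{P[\nu]}S=\tanh L(\nu)+O(\delta)\;.
\]
We now apply the lemma to a multiple of $\psi(z):=\int\phi(y,z)\dd\sigma(y)$. Since the density is bounded, this gives
\begin{align*}
L(\Psi\nu)&=-\frac1{4\eps}\,\EE_{P[\nu]}\int_0^T\{\psi(\omega_t)-\langle\psi,\bar\nu\rangle\}\dd t\\
&=-\frac T{8\eps}\langle\psi,\sigma\rangle\,\EE_{P[\nu]}S+O(\delta)=a\tanh L(\nu)+O(\delta)\;,
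\end{align*}
uniformly in $\nu$. As $a>1$, there is $L_0>0$ with $a\tanh L_0>L_0$. For $\delta$ small, the disjoint closed convex sets $\{L\ge L_0\}$ and $\{L\le-L_0\}$ are both invariant under $\Psi$. They are not empty, since $L=\pm a$ on the constant flows $\nu^\pm$. Each of them therefore contains a solution.
\end{proof}

The sufficiency part is the computation of Lasry and Lions combined with Pinsker's inequality, a combination which appears for other purposes in~\cite{CTZ}. The contrast between Corollary~\ref{coro:log} and Theorem~\ref{thm:mfg} has an analogue in robust control. There, constant structured perturbations lead to a spectral quantity~\cite{Doyle}, while a bound by quadratic forms becomes exact for time-varying ones~\cite{Shamma}.

\end{document}
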